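# Kinodynamic Planning Among Semialgebraic Obstacles Is Undecidable in a Vertical Plane

Claude

*Autonomous unpublished manuscript*

**Abstract:** A point mass moves in a vertical plane under gravity. Its thrust is bounded in the $L_\infty$-norm and is more than enough for hovering. We construct one fixed semialgebraic environment in which it is undecidable whether the mass, released with a given rational velocity, can be brought to rest without a collision. This holds whether or not obstacles may be grazed. We then turn to a point mass in three dimensions, without gravity, among semialgebraic obstacles that may be grazed. There it is undecidable whether a rest-to-rest motion can be completed in a given time. Both results come from arranging the obstacles so that the only way to avoid a crash is to carry out a computation. Both use curved obstacles, and we do not settle the corresponding polyhedral problems.

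## 1 Introduction

Geometric motion planning is decidable for semialgebraic obstacles and any number of degrees of freedom [SS]. Much less is known once accelerations are bounded. Donald and Xavier [DX] give a polynomial-time algorithm for a point mass, but it needs a safety margin in advance and it relaxes the start state, the goal state and the travel time. They ask for exact algorithms and for lower bounds, particularly in two dimensions. They also conjecture that the problem becomes considerably harder when the margin is removed.

This leaves three questions about what the approximation gives up.

**Questions**

- Is there a complete kinodynamic planner for a point mass with two degrees of freedom?
- Can one compute a safety margin small enough that no solvable problem is lost?
- If the start and goal are at rest, feasibility is a geometric matter. Can the optimal time then be compared exactly with a deadline?

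For semialgebraic obstacles, all three answers are no. The first two are no in the plane with gravity, however weak the gravity is. The third is no in three dimensions without gravity, when grazing is allowed.

The dynamics in these results is fixed, linear and fully actuated, and the obstacles are static and exert no forces. The main difficulty is that the robot is free to steer. If it ever manages to stop, it can then creep along any smooth free path. We must therefore keep it from slowing down for an unbounded time, against every control strategy, while it carries and transforms data.

## 2 Exact Kinodynamic Planning

We normalize the thrust bound to 1 and fix a rational gravity $g$ with $0<g<1$. Write $p=(x,y)$ for position and $w=(u,v)$ for velocity. A planar *trajectory* is a curve with Lipschitz velocity whose acceleration $a$ lies almost everywhere in

$$A=[-1,1]\times[-1-g,\,1-g]. \tag{1}$$

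In $\mathbb R^3$ we require $|a|_\infty\le 1$ instead.

*Free space* is a compact set $F$. It is *semialgebraic* if it is a Boolean combination of polynomial inequalities with integer coefficients. A trajectory in $F$ may graze the obstacles, as in the "figure skating" problem of [DX]. A finite trajectory in the interior of $F$ is $\delta_v$-safe in their sense: it keeps a margin $c_0+c_1|w|$ for some $c_0,c_1>0$.

Any velocity bound $|w|_\infty\le v_{max}$ may be added. Our impossibility arguments do not use it. The trajectories we construct have uniformly bounded speed, so they obey it after a scaling of lengths by $k^2$ and times by $k$.

A *two-counter machine* starts with counters $(n,0)$. It can increment a counter, test it for zero, decrement a nonzero counter, accept or reject. There is such a machine for which the sets of accepted, rejected and halting inputs are all undecidable [Min].

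### 2.1 Statement of Results

**Theorem 1:** *Let $0<g<1$ be rational and let $M$ be a two-counter machine. There are a compact semialgebraic set $F\subset\mathbb R^2$, a rational goal point, and a computable sequence of rational velocities $w_n$ such that the following hold for trajectories obeying (1) that leave the origin with velocity $w_n$.*

*(a) If $M$ accepts $n$, some trajectory in the interior of $F$ comes to rest at the goal. If $M$ takes $k$ steps, every trajectory in $F$ that comes to rest passes within $C\Lambda^{-k}$ of an obstacle, where $C$ and $\Lambda>1$ do not depend on $n$.*

*(b) If $M$ rejects $n$, no trajectory stays in $F$ forever.*

*(c) If $M$ does not halt on $n$, exactly one trajectory stays in $F$ forever, and its velocity never vanishes.*

A robot that stops can remain stopped forever, so stopping is possible only in case (a). Hence, in one fixed environment, it is undecidable whether the goal can be reached at rest. It is also undecidable whether the initial state is an *inevitable collision state* [FA]. Finally, no computable function of the initial velocity gives a sufficient safety margin, since by (a) it would bound the running time of $M$.

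**Theorem 2:** *Let $M$ be a two-counter machine. From $n$ one can compute a compact semialgebraic set $F_n\subset\mathbb R^3$, two rational points in it, and a rational $T$ with the following property. Among rest-to-rest trajectories in $F_n$ joining the two points, with $|a|_\infty\le1$ and grazing allowed, a minimum time $T^*$ exists. It satisfies $T^*\ge T$, with equality if and only if $M$ does not halt on $n$.*

### 2.2 Review of Previous Work

The approximation method of [DX] is developed in [DXCR, DX2, RW]. Exact algorithms are known in one dimension [O]. Canny, Rege and Reif [CRR] give one in the plane for polygonal obstacles and $L_\infty$ bounds without gravity. The three-dimensional problem is $\mathcal{NP}$-hard [CR, DXCR]. See [Sol] for a survey.

Undecidability is known for planning models in which the dynamics or the actions encode the machine. Krishna et al. [KKSTT] prove it for multi-mode systems that use several variables per instruction. Vega-Brown and Roy [VR] prove it for task and motion planning with arbitrary semialgebraic constraints. We know of no earlier undecidability result for a planar point mass with bounded thrust, or for rest-to-rest optimal time in $\mathbb R^3$.

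The closest constructions use uncontrolled rays or balls [Moo, RTY, MR, AJMS]. In particular, Miranda and Ramos [MR] simulate Turing machines by planar billiards whose walls oscillate infinitely often. We take from this literature the idea of shaping walls to transform a beam. There a physical law selects the trajectory, whereas we must exclude a continuum of competing controls.

Several other ingredients are borrowed. Kurganskyy, Potapov and Sancho-Caparrini [KPS] simulate counter machines in one real variable using powers and roots. Our register program adapts that idea, with the multiplicative coding of [Min, Con]. The function $\psi$ below is an abnormal adjoint in the sense of Pontryagin. Invariant cones are standard in hyperbolic dynamics, and retiming along a fixed path goes back to [Hol].

## 3 Description of the Approach

### 3.1 The Basic Idea

We build a slalom course that the robot enters at the highest speed it can survive. The critical entry velocities form a curve, and the parameter $\theta$ along this curve is our register. Each value of $\theta$ has a bang-bang trajectory that just grazes a sequence of obstacles. We call this family a *beam*. Curved walls are placed along envelopes of the beam, and their shape determines how $\theta$ changes.

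Any departure from the beam leaves the robot too fast, in a sense measured by a linear functional $W$. This excess grows geometrically until the robot crashes. The course can branch, merge and cross itself, and gates at the branches test $\theta$.

The slalom loses speed at every braking arc. Gravity allows it to force speed back on the robot during descents, and so the course can contain cycles.

### 3.2 Blocks

Suppose $w$ lies in an open quadrant. *Braking* uses the corner of $A$ whose components have signs opposite to those of $w$. An *$x$-push* uses the corner obtained from it by reversing the sign of the $x$-component. Put $U=|u|$ and $V=|v|$.

An *$x$-leg* is a trajectory with velocity in one open quadrant that brakes on $[t_0,s]$, pushes on $[s,s']$, and brakes on $[s',t_1]$. The three intervals have positive length, and

$$U(s')>U(t_0),\qquad U(t_1)>U(s). \tag{2}$$

An *$x$-turn* begins with an $x$-leg. It keeps the final acceleration of the leg until a time $s''$ after $u$ has changed sign, and then brakes until $t_2>s''$. We require that $v$ never vanish, that $u\neq0$ on $[s'',t_2]$, and that

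$$\frac{t_2-s''}{U(t_2)}<\frac{s''-t_1}{U(t_1)}. \tag{3}$$

Both are called *$x$-blocks*. In them $x$ is the *switching* coordinate and $y$ is the *steady* one. We define $y$-blocks by exchanging the coordinates. Arguments about a single block are written for $x$-blocks and apply equally to $y$-blocks. A *chain* is a trajectory made of consecutive blocks, whose endpoints are its *junctions*.

The *contacts* of a block occur at $t_0$, at a time $c\in(s,s')$ chosen below, at $t_1$, and, for a turn, at $t_2$. The contact at $c$ is the *fold* and the others are *pins*. A *hop* runs from one contact to the next, and contains exactly one switch.

## 4 Outline of the Proof

This section gives the construction and states six lemmas. The appendix proves the lemmas and deduces the theorems.

### 4.1 Adjoints

**The Adjoint Lemma:** *Every block has a nonempty finite set of choices of $c$ for which there is a continuous $\mathbb R^2$-valued function $\psi$, affine on each hop, with these properties.*

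*(a) Each component of $\psi$ has the sign of that component of $a$, except that the switching component vanishes at the switches. Also $\psi\cdot a=\dot\psi\cdot w$ and $\psi\cdot w<0$.*

*(b) At the end of the block $\psi=-w$. At its start $\psi=-\Lambda_Bw$, with $\Lambda_B>1$.*

*(c) At each interior contact the jump $[\dot\psi]$ is nonzero and normal to $w$.*

At a junction, rescale the adjoint of each incident block to equal $-w$ there. The junction is *sharp* if some number $k_b$ strictly separates the incoming values of $\dot\psi_x$ from the outgoing ones. The sign of $[\dot\psi_x]$ is then well defined.

### 4.2 Laying Out a Graph

Let $\mathcal G$ be a finite directed graph with a start vertex and with in-degrees and out-degrees at most 2. Assume that at most one vertex, the *sink*, has no outgoing edge, and that the sink has exactly one incoming edge.

**The Network Lemma:** *The vertices of $\mathcal G$ can be realized as junctions, and its edges as chains, with algebraic data and with these properties.*

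*(a) The start vertex is at the origin, with velocity $w^\circ=(1,-1)$.*

*(b) Each chain has at least five blocks. They alternate in type, beginning and ending with $x$-legs. Every junction is sharp.*

*(c) Two chains leaving a vertex share an initial piece of braking arc, and two entering it share a final piece. Apart from these overlaps and the joining of consecutive blocks, there are only finitely many intersections. All are transversal, and none is at a switch or contact.*

*(d) If there is a sink, the last four blocks before it lie in an open disc $\mathcal D$ whose closure meets no other edge. They are continued by a straight runway, long enough for stopping, which also satisfies (c).*

Let $\Gamma\subset\mathbb R^2$ be the union of these paths. We call their states and motions *nominal*.

### 4.3 Beams and Obstacles

For Theorem 2 we need a course that shrinks with time. Given $\kappa\ge0$, put $\sigma(t)=1-\kappa t$, and define the *reduced state* of a trajectory on $[0,1/\kappa)$ to be

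$$(p/\sigma^2,\ w/\sigma). \tag{4}$$

At any time $t$ we may restart the clock, dividing times by $\sigma(t)$ and lengths by $\sigma(t)^2$. This preserves both (1) and the reduced states. Positions and velocities on the course will always be reduced ones. For Theorem 1, take $\kappa=0$.

Fix a large integer $K$. At a junction $b$ with nominal velocity $w_b=(u_b,v_b)$, let $w_b(\theta)=(u,v)$ be the quadratic polynomial with $w_b(0)=w_b$ and

$$u^2=u_b^2+\theta-K\theta^2+O(\theta^3),\qquad v^2=v_b^2-\theta-K\theta^2+O(\theta^3). \tag{5}$$

Note that $w_b'(0)$ is nonzero and perpendicular to $w_b$.

**The Beam Lemma:** *For large $K$ there is $r_0>0$ such that the following holds for each edge $b\to b'$. Let $\kappa$ be small, and let $f$ be semialgebraic and sufficiently $C^4$-close to the identity. There is a semialgebraic family of bang-bang trajectories, indexed by $|\theta|\le r_0$, with these properties.*

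*(a) Member $\theta$ leaves $b$ with velocity $w_b(\theta)$, passes through every pin, and reaches $b'$ with velocity $w_{b'}(f(\theta))$. It tends to the nominal chain as $\theta$, $\kappa$ and $\|f-\mathrm{id}\|_{C^4}$ tend to zero.*

*(b) On a fixed small box about each fold there is a semialgebraic function $\phi$ that is nonnegative along each member. Along each member it has exactly one zero, with positive second derivative. As $(\kappa,f)\to(0,\mathrm{id})$ it converges in $C^3$ to a function whose gradient at the fold is a positive multiple of $[\dot\psi]$.*

At each fold we place the obstacle $\{\phi<0\}$ inside the open box. At a pin $(x_b,y_b)$ put $\phi=\pm(x-x_b)$, with the sign of $[\dot\psi_x]$. The obstacle there is a short, thin, open wedge about the horizontal ray on which $\phi<0$, with its tip at the pin. We omit the wedge at vertices lacking an incoming or an outgoing edge. Boxes and wedges are small enough to stay away from the rest of $\Gamma$.

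### 4.4 Deviations Grow

A trajectory *follows a block $\eta$-closely* if its state is within $\eta$ of the nominal state throughout the block and for a short fixed time afterwards. Suppose it also avoids the obstacles, and that $\eta$ is small. We record its state at each contact. At a pin we do so when it crosses $y=y_b$. At a fold we do so when $\phi$ attains its minimum, so that

$$\nabla\phi(p)\cdot(w+2\kappa p)=0.$$

We call these two equations the *section equations*. In both cases $\phi\ge0$ at the recorded state.

The *deviation* $\delta=(\delta p,\delta w)$ is the recorded state minus that of a specified beam member. Using nominal values for the coefficients, define

$$E_x(\delta)=u\,\delta u-a_x\delta x,\qquad E_y(\delta)=v\,\delta v-a_y\delta y.$$

At a junction $b$ also define

$$W(\delta)=w_b\cdot\delta w+k_b\,\delta x.$$

A deviation at a junction is *in the cone* if $0\le\phi\le K_1W$ and $|E_y|\le K_2W$. Since $\delta y=0$ and $|\delta x|=\phi$ there, this implies $|\delta|=O(W)$.

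**The Amplification Lemma:** *There are $K_1,K_2>0$ and $\Lambda>1$ such that the following holds for all small $\eta$. Suppose $|\theta|,\kappa,\|f-\mathrm{id}\|_{C^4}\le\eta$. Let an obstacle-avoiding trajectory follow $\eta$-closely a block that does not end at the sink. If its initial deviation from member $\theta$ is in the cone, then so is its final deviation, and the two values of $W$ satisfy*

$$W'\ge\Lambda W.$$

*If $W'=0$, the trajectory coincides with the member throughout the block. If $\kappa=0$, it is within $O(W')$ of the member during the first half of the initial braking arc.*

The next lemma supplies the closeness that this one assumes. In it, $b$ is a junction at least two blocks before the sink, if there is a sink.

**The Corridor Lemma:**

*(a) Let $\kappa=0$. Suppose a trajectory defined for all $t\ge0$ leaves $b$ with velocity $\ell w_b$, where $\ell\ge1$. Suppose it stays on $\Gamma$ for as long as it remains in some fixed neighborhood of the next two blocks. Then $\ell=1$, and it moves nominally at least until the push of the second block ends.*

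*(b) For every small $\eta$ there is $h>0$ such that the following holds when $|\theta|,\kappa,\|f-\mathrm{id}\|_{C^4}\le h$. Suppose a trajectory stays within $h$ of $\Gamma$ on $[0,1/\kappa)$. Suppose its recorded state at $b$ is within $\eta$ of nominal, with deviation in the cone. Then it follows some block leaving $b$ $\eta$-closely.*

### 4.5 Computing With Maps Near the Identity

Label each edge of $\mathcal G$ with a map $f$, and some edges also with a *guard*, either $\theta<\theta^*$ or $\theta>\theta^*$. An edge is *legal* if its guard, if any, holds. Traversing it replaces $\theta$ by $f(\theta)$.

**The Register Lemma:** *For each machine $M$ there is a graph $\mathcal G$ as in Section 4.2 with the following property. For every $r>0$, its edges can be labelled with guards and with increasing semialgebraic maps that equal the identity outside $[-r,r]$ and are arbitrarily $C^4$-close to it. There are a rational $\lambda>1$ and a number $\gamma>0$ such that, for all large $l$, the run from $\theta=\lambda^{-2^n5^l}$ behaves as follows.*

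*At most one edge is legal at each step, and every tested value differs from $\theta^*$ by at least $\gamma$. The run takes at least one edge per step of $M$. It gets stuck if $M$ rejects $n$ and is infinite if $M$ does not halt. If $M$ accepts, it reaches the sink, and on its last edge $f=\mathrm{id}$ and $0<\theta\le\lambda^{-5^l}$.*

The graph does not depend on the required closeness. We can therefore lay out the network first and choose the maps afterwards.

## 5 Conclusions

For semialgebraic obstacles, adding a thrust bound and gravity turns a decidable planning problem into an undecidable one with only two degrees of freedom. Some relaxation, such as the margin and tolerances of [DX], is therefore necessary for any planner that covers this class. Several questions are not answered here.

1. Does Theorem 1 hold for polygons? Our walls follow envelopes of beams, and polygonal approximations would introduce errors that are amplified.
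2. Does it hold for $g=0$? In that case $|u|+|v|$ strictly decreases over every block, so our networks cannot contain cycles.
3. Does Theorem 2 hold for polyhedra?
4. What happens under 2-norm thrust bounds, where extremal trajectories are generally not algebraic?

## A Proofs

We use three standard facts [BCR]. Sets that are first-order definable from real algebraic numbers are semialgebraic. A nonempty semialgebraic set has a point with algebraic coordinates. A semialgebraic subset with empty interior in a semialgebraic set is nowhere dense in it.

### A.1 The Adjoint Lemma

On each hop take $\psi_x$ affine and zero at the switch. Then

$$H=\psi_xa_x-\dot\psi_xu$$

is constant on the hop, and equals $-\dot\psi_xu$ at the switch. If $\psi_x$ has the sign of $a_x$, then $H>0$ when a push changes to braking, and $H<0$ in the opposite case.

Put $\beta=-\psi_y/v$. The identity $\psi\cdot a=\dot\psi\cdot w$ is equivalent to

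$$\dot\beta=-H/v^2, \tag{6}$$

and any solution makes $\psi_y$ affine on the hop. Thus $c$ and the final value $\psi=-w$ determine $\psi$, working backwards.

Put $\alpha=-\psi_x/u$, and use subscripts for values at $t_0,t_1,t_2$. For a leg, $\alpha_1=\beta_1=1$. For a turn, (6) gives $\beta_1>1$, and (3) gives

$$\alpha_1=\frac{(s''-t_1)U_2}{(t_2-s'')U_1}>1.$$

Let $R=(s-t_0)/(c-s)$ and $R'=(t_1-s')/(s'-c)$. Then

$$\alpha_0U_0=R\,|\psi_x(c)|,\qquad \alpha_1U_1=R'\,|\psi_x(c)|. \tag{7}$$

Since $v$ is affine, $\int_t^{t'}v^{-2}=(t'-t)/(v(t)v(t'))$. Integrating (6) over the two hops gives

$$\beta_0-\beta_1=\frac{|\psi_x(c)|}{V(c)}\left(\frac{U(s')(1+R')}{V_1}-\frac{U(s)(1+R)}{V_0}\right). \tag{8}$$

As $c\downarrow s$, we have $\alpha_0\to\infty$ and $\beta_0\to-\infty$. As $c\uparrow s'$, we have $\alpha_0\to0$, while $\beta_0$ has a positive limit. The rational function $\alpha_0-\beta_0$ of $c$ therefore has a nonempty finite set of zeros in $(s,s')$. Choose one, and put $\Lambda_B=\alpha_0=\beta_0>0$.

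Suppose $\Lambda_B\le1$. Then $\alpha_0\le\alpha_1$, so (7) gives $R'\ge RU_1/U_0$. By (2), $U(s')R'>U(s)R$. Also $U(s')>U(s)$ and $V_1<V_0$. Now (8) gives $\beta_0>\beta_1\ge1$, a contradiction. This proves (b).

By (6), $\beta$ rises on the first hop and then falls to 1. It is therefore positive, which is the required sign of $\psi_y$. Moreover $\frac{d}{dt}(\psi\cdot w)=2\psi\cdot a>0$, and $\psi\cdot w$ ends negative. This proves (a).

At a contact, $\dot\psi\cdot w=\psi\cdot a$ is continuous, so the jump is normal to $w$. It is nonzero if $H$ jumps. At $c$, $H$ changes sign. At $t_1$ in a turn, $H/|\psi_x(t_1)|$ changes from $U(s')/(t_1-s')$ to $U(s'')/(s''-t_1)$. The first number exceeds the value of $|a_x|$ on $[s',s'']$, and the second is smaller than it. □

### A.2 The Network Lemma

**Step 1: joining states.** Call a chain *good* if its types alternate and any two turns are separated by at least four legs. We claim that any two states with velocities in the quadrant $u>0>v$ are joined by a good chain beginning and ending with $y$-legs.

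For $v<0$, consider an $x$-leg with negligible braking, a $y$-leg with negligible braking, and an $x$-leg with three nearly equal phases. Their average rates of change of $(U,V)$ are arbitrarily close to

$$(1,\,-(1-g)),\qquad(-1,\,1+g),\qquad(-\tfrac13,\,-(1-g)).$$

Because $g>0$, the origin is interior to the convex hull of these vectors. So there is $a_0>0$ such that chains of short legs approximate every motion with acceleration at most $a_0$ and velocity in a lower quadrant. Call such motions *slow*. Three short legs of these kinds also correct any small velocity error exactly.

In the upper quadrants, legs approximate pure pushes. A crossing of an axis at nonzero velocity is approximated by a very short turn. Negligible legs can be inserted to make a chain good.

Let $S$ be the set of displacements of good chains from velocity $w^\circ$ to $w^\circ$ that begin and end with four legs of types $y,x,y,x$. This set is closed under addition. Varying $s$ and $s'$ in an $x$-block, with all other times fixed, changes the final $(x,u)$ with nonsingular derivative and leaves $y$ alone. Consequently:

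(∗) Two consecutive blocks of different types can absorb any small change in their initial or final state.

In particular, $S$ is open.

Changing slowly to any velocity $w$ in a lower quadrant, coasting for time $L$, and returning gives displacement $Lw+O(1)$.

We can also gain height. Change slowly to velocity $(1,-1/L)$, then to $(L,-1/L)$, and cross the axis. Apply a $y$-push until $u=0$, which gains height $(1-g)L^2/2$. Cross that axis and apply an $x$-push until $v=0$, which gains more height and leaves $|u|=O(L)$. Cross again, change slowly to $(-1,-1/L)$ at vertical speed $1/L$, and return slowly to $w^\circ$. The total descent is $O(1)$.

It follows that $S$ lies in no closed half-plane through the origin. So the origin is interior to the convex hull of finitely many points of $S$. These may be taken rational, and clearing denominators gives $0\in S$. An open additive semigroup containing 0 is all of $\mathbb R^2$.

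To prove the claim, steer the first velocity to $w^\circ$, steer $w^\circ$ to the second, and insert between them a chain with the missing displacement.

**Step 2: vertices.** Give every vertex velocity $w^\circ$, and attach one $x$-leg for each incident edge end. Two outgoing legs have the same $s'$ and $t_1$, but different $s$. After the earlier switch, their abscissas at equal heights differ. Treat incoming legs symmetrically.

Extend each of these legs by four more legs of alternating type, so short that the resulting tree is embedded. Join the free ends by Step 1.

At a vertex, incoming blocks have $H>0$ and outgoing blocks have $H<0$, so the junction is sharp. Now consider a junction at time $t$ from an $x$-block, with last switch $s_-$, to a $y$-block, with first switch $s_+$. The incoming value of $H$ minus the outgoing value is

$$\frac{U(t)U(s_-)}{t-s_-}-\frac{V(t)V(s_+)}{s_+-t}.$$

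This is strictly decreasing in $t$. Sliding the junction slightly along its braking arc therefore makes it sharp. The other order of types is symmetric.

**Step 3: general position.** Divide the network into *pieces*. A vertex, together with the three nearest legs on each branch, is one piece. Every remaining block is a piece. The *halo* of a piece consists of the piece and the next two blocks in each direction.

Every halo is embedded. For a vertex piece this was arranged in Step 2. Any other halo has five blocks and at most one turn, so one coordinate is strictly monotone along it.

Let $\mathcal N$ be a small semialgebraic neighborhood of our network among networks of the same combinatorial type, parametrized by vertex positions and durations. The block conditions, sharpness and embeddedness of halos persist in $\mathcal N$. By (∗), we can translate any piece by any small vector without changing the blocks outside its halo.

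Fix a piece and a block outside its halo. For almost every translation they meet transversally, and neither contains a switch, pin or possible fold of the other. The networks for which this fails thus form a semialgebraic set with empty interior in $\mathcal N$. There are finitely many such pairs, so some network with algebraic data satisfies (c). Translate its start vertex to the origin.

**Step 4: the sink.** Choose a small disc about the sink that meets only the last arc. Append four very short legs inside it, of types $y,x,y,x$, with generic algebraic durations so that their junctions are sharp. Move the sink to their end. By (∗), the final state ranges over an open set. For a generic choice, the straight continuation is transversal to the other arcs and misses all switches and contacts. □

### A.3 The Beam Lemma

**Construction.** On an $x$-block, prescribe the initial velocity and the final $u$, all near their nominal values, and require passage through the pins. The initial $v$ determines the steady motion, the pin times and the final $v$.

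The switch times are then determined by the implicit function theorem. Indeed, a variation of the switch times $s_j$ has the form $\delta x=\sum_j d_j(t-s_j)_+$. For a leg, $\delta x(t_1)=\delta u(t_1)=0$ forces both coefficients to vanish. For a turn, the end conditions give $\delta x=-d_3(t-s'')$ on $[s',s'']$. The pin at $t_1$ forces $d_3=0$, and the leg case applies. The solution is analytic and semialgebraic in the prescribed data and $\kappa$.

At the two vertices of the edge, prescribe the velocities in (a). These fix the steady motions of the first and last blocks. On every other block, take the initial steady velocity component from (5). Because the types alternate, this fixes both velocity components at each interior junction, each exactly once. This defines the beam and proves (a).

**Envelopes.** First take $\kappa=0$ and $f=\mathrm{id}$. An $x$-block changes $v^2$ by a constant, and a $y$-block changes $u^2$ by a constant. So the expansions (5) hold at every junction.

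For a difference $\Delta$ of two trajectories at equal times, put

$$\omega(\Delta)=\dot\psi\cdot\Delta p-\psi\cdot\Delta w.$$

On each hop,

$$\tfrac{d}{dt}\,\omega(\Delta)=-\psi\cdot\Delta a. \tag{9}$$

Hence $\omega$ is constant along each hop for a first-order variation of the beam. It vanishes on the flow vector $(w,a)$. At a contact it jumps by $[\dot\psi]\cdot\delta p$, which is zero at a pin.

Write the push arc as a graph $x=\xi(y)$. Let $y_c$ be the nominal height of the fold, and let $\varsigma$ be the sign of $[\dot\psi_x]$ there. Vary $(u^2,v^2)$ by $(e_1,e_2)$ at both ends of the block. Then $\omega$ starts at $\Lambda_B(e_1+e_2)/2$ and ends at $(e_1+e_2)/2$. Its jump at the fold is $[\dot\psi_x]\,\delta\xi(y_c)$. Therefore

$$\varsigma\,\delta\xi(y_c)=-C_B(e_1+e_2),\qquad C_B>0. \tag{10}$$

Substituting (5), we find that the beam $\xi(y,\theta)$ satisfies, at $(y_c,0)$,

$$\xi_\theta=0,\qquad \varsigma\,\xi_{\theta\theta}=4C_BK+\text{a constant independent of }K.$$

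Choose $K$ to make the last expression positive for every block.

We also have $\xi_{\theta y}\ne0$ there. Otherwise, after a time shift, the $\theta$-variation would have $\delta p=0$ and $\delta w$ parallel to $w$. Since $\omega=0$ for this variation and $\psi\cdot w\neq0$, we would get $\delta w=0$. But the variation of $v^2$ at fixed height is $-1$.

For a fixed small $r_1$ and for $y$ near $y_c$, define

$$\phi(x,y)=\varsigma x-\min_{|\theta|\le r_1}\varsigma\,\xi(y,\theta).$$

The minimum is interior and nondegenerate, and the minimizer is a local diffeomorphism as a function of $y$. So for some $r_0<r_1$, each member with $|\theta|\le r_0$ touches $\phi=0$ exactly once in a small box. At that point the second derivative of $\phi$ along the member, with respect to $y$, is $\xi_{\theta y}^2/|\xi_{\theta\theta}|>0$. At the fold, $\nabla\phi$ is normal to $w$ and has first component $\varsigma$, so it is a positive multiple of $[\dot\psi]$.

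Small changes of $(\kappa,f)$ change $\xi$ slightly in $C^4$. The nondegeneracy conditions persist, and $\phi$ changes slightly in $C^3$. □

### A.4 The Amplification Lemma

Implied constants here depend only on the network and $K$ until $K_1,K_2$ are fixed. The symbol $o(1)$ denotes a quantity tending to zero uniformly with $\eta$.

**One hop.** Restart both clocks at the first contact. Let $T$ and $\bar T$ be the durations for the trajectory and the member, and prolong the member's last arc if necessary. Let $\Delta(t)$ be the difference of their unreduced states. Let $\delta=\Delta(0)$ and $\delta'$ be the deviations at the two contacts.

Shift $\psi_x$ in time by $o(1)$, so that it vanishes at the member's switch, and put

$$D=-\int_0^T\psi\cdot\Delta a\,dt.$$

The member maximizes each of $\psi_xa_x$ and $\psi_ya_y$ over $A$. So both coordinates contribute nonnegatively to $D$. Since $\psi_y$ is bounded away from zero, $\int|\Delta a_y|=O(D)$. Thus $\Delta y$ and $\Delta v$ are $O(|\delta|+D)$.

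With $(w,a)$ denoting the nominal flow vector at the second contact,

$$\delta'=\Delta(T)+(T-\bar T)(w,a)+o(1)\big(|\Delta(T)|+|T-\bar T|\big). \tag{11}$$

Put $Z=|\delta|+D+|\delta'|$. Since $a_y\ne0$, the $v$-component of (11), together with (11) itself, shows that $|T-\bar T|+|\Delta(T)|=O(Z)$.

Write $\omega^-$ and $\omega^+$ for the nominal functional $\omega$ just before and just after a contact. Both $\omega^-$ and $E_y$ vanish on $(w,a)$. Along the member, $\frac{d}{dt}(v\Delta v-a_y\Delta y)=v\Delta a_y$. This identity, (9) and (11) give

$$\omega^-(\delta')=\omega^+(\delta)+D+o(1)Z,\qquad E_y(\delta')=E_y(\delta)+O(D)+o(1)Z. \tag{12}$$

Let $\phi'\ge0$ be the trajectory's value of $\phi$ at the second contact, and let $\Sigma=0$ be the section equation there. Both states satisfy $\Sigma=0$, and the member has $\phi=0$. So the nominal differentials satisfy

$$d\phi(\delta')=\phi'+o(1)|\delta'|,\qquad d\Sigma(\delta')=o(1)|\delta'|. \tag{13}$$

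The four functionals $\omega^-,E_y,d\phi,d\Sigma$ are independent. To see this, take a vector in their common kernel.

- At a pin, the last two give $\delta p=0$. Then $E_y=0$ gives $\delta v=0$, and $\omega^-=0$ gives $\delta u=0$.
- At a fold, $d\phi=0$ makes $\delta p$ parallel to $w$. The first three functionals vanish on the flow vector. Subtracting a multiple of it and arguing as for a pin shows that our vector is a multiple of the flow vector. That vector is transversal to the section, by part (b) of the Beam Lemma.

Hence (12) and (13) yield

$$Z=O(|\delta|+D+\phi'). \tag{14}$$

**One block.** At an interior contact, $\omega^+(\delta')-\omega^-(\delta')$ is a positive constant times $\phi'$, up to $o(1)|\delta'|$. By the choice of $k_b$, we have $\omega^+\ge\Lambda_BW$ at the initial junction. At the final junction, $W'-\omega^-$ is a positive constant times $\phi'$.

Let $G$ be the sum of $D+\phi'$ over the hops, and now let $\delta,\delta'$ refer to the two junctions. Summing (12) and using (14), we obtain a constant $\mu>0$ such that

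$$W'\ge\Lambda_BW+\mu G-o(1)|\delta|. \tag{15}$$

We also find that the functional $E$ of the steady coordinate changes by $O(G)+o(1)|\delta|$. At a junction $E_x+E_y=W+O(\phi)$. So for either type of block,

$$|E_y(\delta')|\le|E_y(\delta)|+O(|W|+\phi+|W'|+G)+o(1)|\delta|. \tag{16}$$

Fix $1<\Lambda<\min_B\Lambda_B$ and $K_1=1/\mu$. For any fixed $K_2$, the cone bounds $|\delta|$ by a multiple of $W$. So for small $\eta$, (15) gives

$$W'\ge\Lambda W+\mu G. \tag{17}$$

Then $\phi'\le G\le K_1W'$. For small $\eta$, (16) gives $|E_y(\delta')|\le(K_2/\Lambda+C)W'$, with $C$ independent of $K_2$. Choose $K_2\ge C/(1-1/\Lambda)$, and then choose $\eta$. The cone is preserved.

If $W'=0$, then $\delta=0$ and $G=0$, so the two controls agree almost everywhere on every hop. Finally, both components of $\psi$ are bounded away from zero on the first half of the initial braking arc. There $|\Delta|=O(|\delta|+G)=O(W')$. □

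### A.5 The Corridor Lemma

(a) While its velocity is nonzero, a trajectory on $\Gamma$ can neither reverse nor change arcs at a transversal crossing. So it equals $\bar p(\tau(t))$ for a nominal motion $\bar p$ along some route. Its acceleration is $\dot\tau^2\bar a+\ddot\tau\bar w$ almost everywhere.

Since $\bar a$ maximizes $\psi\cdot a$ over $A$, and $\psi\cdot\bar w<0$,

$$\ddot\tau\ge(\dot\tau^2-1)\,\frac{\psi\cdot\bar a}{|\psi\cdot\bar w|}.$$

Initially $\dot\tau=\ell\ge1$. By Gronwall's inequality, $\dot\tau$ stays at least 1. It is therefore nondecreasing, and the trajectory reaches the end of the second push.

On a push arc, one normal $\nu$ to $\bar w$ has the same signs as $\bar a$. Thus $\nu\cdot\bar a=\max_{a\in A}\nu\cdot a>0$. The normal component of the acceleration is $\dot\tau^2\,\nu\cdot\bar a$, so $\dot\tau\le1$ there. Hence $\dot\tau=1$ from the start until the second push ends.

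(b) Suppose not, and take counterexamples with $h\to0$, restarting their clocks at $b$. Their initial states and accelerations are bounded. A subsequence therefore converges in $C^1$, on bounded time intervals, to a trajectory on $\Gamma$ with $\kappa=0$.

For small $\eta$, the limit starts at $b$ with velocity $\ell w_b$. The members converge to the nominal chain, so the limiting deviation is $(0,(\ell-1)w_b)$. The cone gives $W\ge0$, and so $\ell\ge1$. By (a), the limit moves nominally through a block and beyond it. This contradicts the choice of the counterexamples. □

### A.6 The Register Lemma

Fix a $C^4$ piecewise polynomial $\chi$, with rational data, equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $[-1,1]$. We may assume $r$ is rational. Take a rational $\lambda>1$ close to 1. Put $\epsilon=\lambda^{-N}\le r/4$, where $N$ is a large multiple of 6, and put $\theta^*=\epsilon\lambda^{-1/2}$. Besides the identity, we use the maps

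$$f_\times(\theta)=\theta+(\lambda-1)\theta\chi(\theta/r),\qquad f_-(\theta)=\theta-\epsilon\chi(\theta/r),$$

$$f_\rho(\theta)=\theta+\epsilon^{-1}|\theta|^{1+\rho}\chi\big(\theta/(4\epsilon)\big),\qquad \rho\in\{25,\,50,\,75,\,\tfrac{25}2,\,\tfrac{25}3\}.$$

Their $C^4$-distances from the identity are $O(\lambda-1)$, $O(\epsilon)$ and $O(\epsilon^{\rho-4})$. On $[0,2\epsilon]$ all the cutoffs equal 1.

The routine $P_\rho$ first applies $f_\rho$ and enters vertex 0 of a cycle with vertices $0,\dots,5$. Each cycle edge has guard $\theta<\theta^*$ and map $f_\times$. Each cycle vertex also has an exit edge, with guard $\theta>\theta^*$ and map $f_-$.

Run it on $\theta=\lambda^{-m}$, where $m>N$ is an integer so large that $\zeta=\lambda^{N-\rho m}\le\lambda^{1/4}-1$. The first map produces $\lambda^{-m}(1+\zeta)$. The tested values are at most $\epsilon\lambda^{-3/4}$ until, after $m-N$ cycle edges, the value is $\epsilon(1+\zeta)$. So every test has a fixed gap $\gamma$. The routine exits from vertex $m\bmod 6$ with

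$$\theta=\epsilon\zeta=\lambda^{-\rho m}.$$

Represent the counters $(i,j)$ by $m=2^i3^j5^l$, with any large $l$. The exit of $P_{25}$ tells which counters are zero. The routines $P_{50}$ and $P_{75}$ increment, and $P_{25/2}$ and $P_{25/3}$ decrement. The integer $m$ only grows. Connect copies of these routines according to the program of $M$.

For acceptance, use one identity edge to the sink. For rejection, use a vertex whose only outgoing edge is a loop with guard $\theta>\theta^*$. This guard fails, since $\theta\le\epsilon/\lambda$. Finally, insert identity edges so that all in-degrees are at most 2 and the start vertex has in-degree 0. □

### A.7 Proof of Theorem 1

**The environment.** Take $\kappa=0$. Lay out the graph of the Register Lemma, and fix $K$, the boxes and the wedges.

On each guarded edge, choose a point shortly after the start of its second block, away from crossings. Draw a short horizontal *gate segment* through it that meets $\Gamma$ nowhere else. At time $t$ after the junction, the $\theta$-variation of position is $t\,w_b'(0)$, which is transversal to the path for small $t$. So the abscissa $x_g(\theta)$ at which member $\theta$ crosses the segment has derivative bounded away from zero.

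Choose $\eta$, then $h\le\eta$, then $r\le\min(h,r_0)$, and then the maps of the Register Lemma. Each choice is small enough for the lemmas above, and all constants are algebraic. We also require every member with $|\theta|\le r$ to stay within $h/2$ of its chain, and clear of all boxes, wedges and gates belonging to other parts of the network. Members of other edges must also miss the closure of $\mathcal D$. All the maps preserve $[-r,r]$, so every route, legal or not, has a corresponding sequence of members.

Start with the closed $h$-neighborhood of $\Gamma$. Obtain $F$ by removing three kinds of open set.

1. Remove the wedges and fold obstacles.
2. On each gate segment, remove a thin neighborhood of the part on the forbidden side of $x_g(\theta^*)$. Make it thin enough that members satisfying the guard with gap $\gamma$ miss its closure.
3. In $\mathcal D$, remove all points farther than $h'$ from $\Gamma$, where $h'$ is chosen below.

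The set $F$ is compact and semialgebraic. With $b$ the start vertex, put

$$w_n=w_b(\lambda^{-2^n5^l}),$$

where the integer $l$ is chosen last. These velocities are rational and computable.

**Every surviving trajectory follows the run.** Suppose a trajectory from $(0,w_n)$ stays in $F$ forever. Its initial deviation is zero. Apply the Corridor and Amplification Lemmas alternately. They produce a route along which every deviation is in the cone and $W$ grows by a factor of at least $\Lambda$ per block. Either this route is infinite, or it reaches the junction $b^*$ three blocks before the sink, where we stop.

*Suppose the route is infinite.* Since $W$ is bounded, it is zero at every junction. The trajectory is therefore the concatenation of the members. It avoids the gates, so the route is legal. Hence $M$ does not halt, and the trajectory is uniquely determined.

*Suppose the route reaches $b^*$.* We claim that $W$ at $b^*$ tends to zero with $h'$, uniformly over all such trajectories and all register values in $[-r,r]$.

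To prove this, take a convergent sequence of such trajectories and register values with $h'\to0$, restarting the clocks at $b^*$. The limit stays on $\Gamma$ inside $\mathcal D$. It leaves $b^*$ with velocity $\ell w_{b^*}$, and part (a) of the Corridor Lemma gives $\ell\le1$. Its deviation has $\delta p=0$ and

$$\delta w=(\ell-1)w_{b^*}-\theta\,w_{b^*}'(0)+O(\theta^2).$$

The two vectors on the right are perpendicular. So $W\le O(\theta^2)$, while $|\delta|\ge|\theta|\,|w_{b^*}'(0)|-O(\theta^2)$. The cone gives $|\delta|=O(W)$. These constants were fixed before $r$, so for small $r$ we get $\theta=0$ and then $W=0$. This proves the claim.

Since $W$ is nondecreasing along the route, it is equally small at all earlier junctions. The trajectory therefore crosses every gate segment arbitrarily close to the corresponding member, uniformly as $h'\to0$. If the route had an illegal edge, the first one would violate its guard by at least $\gamma$. For small $h'$, the trajectory would then hit that gate. Fix such an $h'$. The route is legal, and $M$ accepts.

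This proves (b) and the uniqueness in (c). It also proves the margin bound in (a). If $M$ takes $k$ steps, then $W=O(\Lambda^{-k})$ at the end of the first block. So the trajectory passes within $O(\Lambda^{-k})$ of the tip of a wedge.

**The run can be followed.** If $M$ does not halt, concatenate the members along its run. They avoid all obstacles, their durations are bounded below, and their velocities do not vanish. This completes (c).

Suppose $M$ accepts. Choose $l$ so large that every member of the last edge with $0<\theta\le\lambda^{-5^l}$, continued by straight braking to rest, stays within $\min(h,h')/2$ of $\Gamma$. The members along the run then form a finite trajectory that touches the boundary of $F$ only at contacts.

Perturb its switch times one after another so that $\phi$ takes a small positive value, instead of zero, at every contact with an obstacle. This is possible by the implicit function theorem. Moving a switch displaces the switching coordinate at the next contact, and that displacement is transversal to the path because the steady velocity is nonzero. There are finitely many hops, so a small enough perturbation lies in the interior of $F$.

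Let the goal be a rational point near the end of the runway. After stopping, the robot moves slowly along the runway to it. □

### A.8 Proof of Theorem 2

Treat acceptance as rejection, so that the graph has no sink. Carry out the construction of A.7 with $g=\frac12$ and a small rational $\kappa>0$, omitting the disc and runway. Every route produced by the two lemmas is now infinite, so the argument for infinite routes applies. It shows:

(†) A trajectory obeying (1) and starting at $(0,w_n)$ can satisfy $p(t)\in\sigma(t)^2F$ for all $0\le t<1/\kappa$ if and only if $M$ does not halt on $n$.

For the "if" direction, each block multiplies $\sigma$ by a factor bounded away from 1, so the infinite run fills $[0,1/\kappa)$. Its reduced states are bounded. Hence its unreduced position and velocity tend to zero.

**Removing gravity.** Put $q=(0,\,g/(2\kappa^2))$ and $P(t)=\sigma(t)^2q+p(t)$. Then $\ddot P=(0,g)+\ddot p$, so (1) is equivalent to $|\ddot P|_\infty\le1$. The constraint in (†) becomes $P(t)\in S_t$, where

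$$S_t=\sigma(t)^2(q+F),\qquad 0\le t\le1/\kappa.$$

The required initial state is $(q,\ w_n-2\kappa q)$.

**Forcing the initial state.** For $-2\le t\le0$, put

$$Q(t)=q+t(w_n-2\kappa q)+\tfrac12t^2(1,1),\qquad S_t=Q(t)+\big[-t^2(t+2)^2,\ (t+1)^2\big]^2.$$

Suppose $P(t)\in S_t$ on this interval. Each component of $P-Q$ is concave. It is nonnegative at $-2$ and $0$, and nonpositive at $-1$. It therefore vanishes identically, and $P$ has the required state at time 0.

Choose a rational $L>\max(2,1/\kappa)$ so large that some motion with $|\ddot P|_\infty\le1$ leads from rest at the origin at time $-L$ to the state of $Q$ at time $-2$. For $-L\le t\le-2$, let $S_t$ be a rational square containing this motion. The velocities $w_n$ are bounded, so one choice serves for all $n$.

**Making time a coordinate.** Put $T=L+1/\kappa$. Let $X(t)$ be the motion on $[-L,1/\kappa]$ from rest at 0 to rest at $T^2/4$ that accelerates fully for half the time and then brakes fully. Define

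$$F_n=\bigcup_t\ \{X(t)\}\times S_t,$$

using both slices at $t=-2$ and at $t=0$. This set is compact and semialgebraic, and a description of it is computable from $n$. The start is $(0,0,0)$ and the goal is $(T^2/4,0,0)$.

The problem is feasible. Traverse slowly the path constructed for $t\le0$, stop at $(X(0),q)$, and follow the straight segment to the goal. That segment lies in $F_n$ because the part with $t\ge0$ is a cone with apex at the goal. Since $F_n$ is compact, the minimum time $T^*$ is attained, by the Arzelà–Ascoli theorem.

The first coordinate alone needs time at least $T$, and $X$ is its only motion that takes time $T$. A trajectory of duration $T$ must therefore have $P(t)\in S_t$ throughout, where the constraints at $t=-2$ and $t=0$ follow by continuity. By (†), $M$ does not halt on $n$. Conversely, if $M$ does not halt, the motions constructed above combine into a trajectory of duration $T$ that ends at rest at the goal. □

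## B References

[AJMS] Adejoh, R., Jakoby, A., Mohanty, S., and Schindelhauer, C. *The 2D Ray Tracing Problem Using ABCD Lenses and Mirrors Is Turing Complete,* arXiv:2606.24218 (2026).

[BCR] Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry,* Springer (1998).

[Con] Conway, J. *Unpredictable Iterations,* Proc. Number Theory Conference, Boulder (1972).

[CR] Canny, J., and Reif, J. *New Lower Bound Techniques for Robot Motion Planning Problems,* FOCS (1987).

[CRR] Canny, J., Rege, A., and Reif, J. *An Exact Algorithm for Kinodynamic Planning in the Plane,* Discrete Comput. Geom. **6** (1991).

[DX] Donald, B., and Xavier, P. *A Provably Good Approximation Algorithm for Optimal-Time Trajectory Planning,* Cornell TR 88-947 (1988).

[DX2] Donald, B., and Xavier, P. *Provably Good Approximation Algorithms for Optimal Kinodynamic Planning for Cartesian Robots and Open-Chain Manipulators,* Algorithmica **14** (1995).

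[DXCR] Donald, B., Xavier, P., Canny, J., and Reif, J. *Kinodynamic Motion Planning,* J. ACM **40** (1993).

[FA] Fraichard, T., and Asama, H. *Inevitable Collision States: A Step Towards Safer Robots?* Advanced Robotics **18** (2004).

[Hol] Hollerbach, J. *Dynamic Scaling of Manipulator Trajectories,* MIT A.I. Memo 700 (1983).

[KKSTT] Krishna, S., Kumar, A., Somenzi, F., Touri, B., and Trivedi, A. *The Reach-Avoid Problem for Constant-Rate Multi-Mode Systems,* arXiv:1707.04151 (2017).

[KPS] Kurganskyy, O., Potapov, I., and Sancho-Caparrini, F. *Reachability Problems in Low-Dimensional Iterative Maps,* Int. J. Found. Comput. Sci. **19** (2008).

[Min] Minsky, M. *Computation: Finite and Infinite Machines,* Prentice-Hall (1967).

[Moo] Moore, C. *Unpredictability and Undecidability in Dynamical Systems,* Phys. Rev. Lett. **64** (1990).

[MR] Miranda, E., and Ramos, I. *Two-Dimensional Billiards Are Turing Complete,* arXiv:2512.19156 (2025).

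[O] Ó'Dúnlaing, C. *Motion Planning with Inertial Constraints,* Algorithmica **2** (1987).

[RTY] Reif, J., Tygar, J., and Yoshida, A. *Computability and Complexity of Ray Tracing,* Discrete Comput. Geom. **11** (1994).

[RW] Reif, J., and Wang, H. *Nonuniform Discretization for Kinodynamic Motion Planning and Its Applications,* SIAM J. Comput. **30** (2000).

[Sol] Solovey, K. *Complexity of Planning,* arXiv:2003.03632 (2020).

[SS] Schwartz, J., and Sharir, M. *On the Piano Movers' Problem II,* Adv. Appl. Math. **4** (1983).

[VR] Vega-Brown, W., and Roy, N. *Task and Motion Planning Is PSPACE-Complete,* AAAI (2020).
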